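# Randomization with few atoms in homogeneous programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Let P be a minimization problem with negative value whose objective $f_0$ and $m$ constraints are forms of even degree $p\ge4$, with positive right-hand sides and a bounded feasible set. Lasserre showed that randomizing over $m+1$ points attains the value of the Lagrangian dual. We study the factor that is lost, in the worst case, with only $r$ points. The constraints are assumed to be sums of $p$-th powers of linear forms or, if $p=4$, any convex forms.

For an arbitrary objective the factor is $m/r$. Now fix $p$, and let $m\to\infty$ and $r/(\ln m)^{p/2}\to\infty$. If $-f_0$ is in the same class as the constraints, we determine the factor up to $1+o(1)$, in terms of the $p$-th moment of the simple random walk. If only $f_0\le0$ is assumed, and $r=o(m)$, we again find the exact leading constant. Examples show that the order $(\ln m)^{p/2}$ cannot be lowered, and that the first formula fails for general convex sextic constraints.

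## 1 Introduction

Let $f_0,\dots,f_m$ be forms of even degree $p$ on $R^n$, and consider the problem

$$\mathrm P\mapsto\inf_x\{f_0(x)\mid f_i(x)\le b_i,\ i=1,\dots,m\}$$

with its dual

$$\mathrm D\mapsto\sup_{\lambda\ge0}\inf_x\Big\{f_0(x)+\sum_{i=1}^m\lambda_i[f_i(x)-b_i]\Big\}.$$

Lasserre [10] identified the value of D with that of a problem PP in which $x$ is replaced by a probability measure, and all the $f_i$ by their averages. His Theorem 6 gives an optimal measure with at most $m+1$ atoms. With one atom we are back at P. We ask how far the number $m+1$ can be reduced, and at what cost.

For $p=2$ a large reduction is possible. Some optimal measure has $r$ atoms with $r(r+1)/2\le m$ (Barvinok [3], Pataki [12]). If $-f_0,f_1,\dots,f_m$ are positive semidefinite, then $O(\epsilon^{-2}\ln m)$ atoms give a fraction $1-\epsilon$ of the value (Barvinok [4], So, Ye and Zhang [13]), and one atom loses a factor $O(\ln m)$ (Nemirovski, Roos and Terlaky [11]). In higher degree one may use approximate Carathéodory theorems and approximate tensor rank (see e.g. [2], [7]), but their errors are additive and depend on norms of the data. We have found no published determination of the trade-off between $r$ and $m$ for $p\ge4$.

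We take the constraints in the class $\mathcal K$ of sums of $p$-th powers of linear forms, enlarged to all convex forms when $p=4$. We also assume that $b_i>0$, that the feasible set is bounded and that $\inf\mathrm P<0$. Three cases arise.

With no condition on $f_0$, the guaranteed fraction of the dual value is exactly $r/m$. It is obtained by keeping the best $r$ atoms.

If $-f_0\in\mathcal K$, it is better to *merge* atoms. Let $M(k)$ be the $p$-th moment of a simple random walk after $k$ steps, interpolated linearly. For fixed $p$, $m\to\infty$ and $r/(\ln m)^{p/2}\to\infty$, the guaranteed fraction is

$$(1+o(1))\,\frac rm\,M^{-1}\!\Big(\frac mr\Big).$$

For instance, with convex quartic constraints and a concave quartic objective, $m/2$ atoms guarantee asymptotically $4/7$ of the dual value, and no more.

If only $f_0\le0$ is known, and in addition $r=o(m)$, this fraction is divided by

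$$C_p:=\frac{(1-2/p)^{1-2/p}\,(2/p)^{2/p}}{\sin^2(\pi/p)}.\tag{1}$$

In all three cases the extremal problems are explicit. The last section shows that the restrictions on $r$ and on the constraints cannot simply be removed.

## 2 On the number of atoms

Throughout, $p=2d\ge4$ is fixed, $g:=-f_0$, and $\gamma:=1\cdot3\cdots(p-1)$. The $\varepsilon_t$ are independent uniform signs, $|x|$ is the Euclidean norm, and $x'$ is the transpose of $x$. Every $f\in\mathcal K$ is convex and nonnegative, and $f^{1/p}$ is a seminorm.

**Assumption A:** *$f_i\in\mathcal K$ and $b_i>0$ for $i=1,\dots,m$, the form $\sum_{i\ge1}f_i$ is positive definite, and $\inf\mathrm P<0$.*

### 2.1 The problem with $r$ atoms

Put

$$v_r:=\max\Big\{\sum_{l=1}^rg(y_l)\ \Big|\ \sum_{l=1}^rf_i(y_l)\le b_i,\ i=1,\dots,m\Big\}.\tag{2}$$

A measure $\sum_lw_l\delta_{z_l}$ gives the points $y_l=w_l^{1/p}z_l$. Conversely, the points $y_l$ give the uniform measure on the $r^{1/p}y_l$. Hence $-v_r$ is the value of PP restricted to measures with at most $r$ atoms.

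**Lemma 1** *Under Assumption A, $\max\mathrm D=-v_m$, and $v_r\ge(r/m)v_m$ for $1\le r\le m$.*

**Proof:** The origin is strictly feasible, and $f_0+\lambda\sum_{i\ge1} f_i\ge0$ for large $\lambda$. These two properties give $\max\mathrm D=\inf\mathrm{PP}$ by [10, Theorem 1].

The image of $\{\sum_{i\ge1}f_i=1\}$ under $(g,f_1,\dots,f_m)$ is compact and lies in a hyperplane that misses the origin. The convex cone it generates is therefore closed, and contains $\int(g,f_1,\dots,f_m)\,d\mu$ for every feasible $\mu$. So $\mu$ can be replaced by finitely many nonzero points $y_l$. Optimizing nonnegative weights on these points is a bounded linear program with $m$ inequalities, and an optimal vertex has at most $m$ nonzero weights. Thus $\inf\mathrm{PP}=-v_m$.

For the last assertion, keep the $r$ points with the largest values of $g$. ♠

For $1\le r\le m$, let $\rho(m,r)$ be the supremum of $v_m/v_r$ over all $n$ and all problems satisfying Assumption A. Define $\rho_+(m,r)$ in the same way with the restriction $g\ge0$, and $\rho_{\mathcal K}(m,r)$ with the restriction $g\in\mathcal K$. Then

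$$\rho_{\mathcal K}\le\rho_+\le\rho\le m/r .$$

### 2.2 The general case

**Theorem 2** *For $1\le r\le m$, $\rho(m,r)=m/r$.*

**Proof:** On $R^m$ take the constraints $x_j^p\le1$ and

$$g(x)=\sum_jx_j^p-\sum_{j\ne k}x_j^{p-2}x_k^2 .$$

If $|x_j|$ is the largest coordinate, then $g(x)\le x_j^p+\sum_{k\ne j}(x_k^p-x_j^{p-2}x_k^2)\le x_j^p$. Hence $v_r\le r$. The coordinate vectors give $v_m\ge m$. ♠

### 2.3 Merging atoms

For integers $k\ge0$ let

$$M(k):=E(\varepsilon_1+\dots+\varepsilon_k)^p,$$

and extend $M$ to $[0,\infty)$ by linear interpolation. The increments

$$M(k+1)-M(k)=\sum_{s=1}^d\binom p{2s}E(\varepsilon_1+\dots+\varepsilon_k)^{p-2s}$$

are positive and nondecreasing in $k$. So $M$ is convex and strictly increasing, with $M(1)=1$. By Jensen's inequality, $M(u)\ge u^d$ for all $u\ge0$. Comparison with Gaussian moments gives $M(k)\le\gamma k^d$ at integers, and $M(u)\sim\gamma u^d$ as $u\to\infty$.

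**Lemma 3** *For $f\in\mathcal K$ and $z_1,\dots,z_k\in R^n$,*

$$\sum_tf(z_t)\ \le\ Ef\Big(\sum_t\varepsilon_tz_t\Big)\ \le\ \frac{M(k)}k\sum_tf(z_t).\tag{3}$$

**Proof:** For sums of powers it suffices to treat $f(z)=z^p$ on $R$. The middle term is then a sum of monomials $\prod z_t^{n_t}$, with even exponents and multinomial coefficients. The pure powers give the first inequality. The bound $\prod z_t^{n_t}\le\sum(n_t/p)z_t^p$ and symmetry give the second.

Now let $f$ be a convex quartic, with symmetric 4-linear form $F$. Convexity means that $F(x,x,y,y)\ge0$ for all $x,y$. It follows that

$$f(x)+f(y)-2F(x,x,y,y)=F(x+y,x+y,x-y,x-y)\ge0$$

(see [6] for inequalities of this kind). The middle term of (3) is $\sum_t f(z_t)+6\sum_{t<u}F(z_t,z_t,z_u,z_u)$, and $M(k)=3k^2-2k$. Both inequalities follow. ♠

All asymptotic statements refer to $m\to\infty$ along a sequence $r=r(m)\le m$.

**Condition B:** *$r/(\ln m)^d\to\infty$.*

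Scale the constraints so that $b_i=1$, and let $x_1,\dots,x_m$ attain $v_m$. We call these points, or their indices, the atoms. We merge them into random signed sums, a device familiar from sketching [5], after discarding certain collisions.

Let $\delta:=(\ln m)^{-1/(2p)}$. Call two atoms $j\ne j'$ *neighbours* if $f_i(x_j)>\delta^p$ and $f_i(x_{j'})>\delta^p$ for some $i\ge1$. Order the atoms by nonincreasing number of neighbours.

Fix disjoint *blocks* of positions $I_1,\dots,I_r\subset\{1,\dots,m\}$, and subsets $J_l\subset I_l$ of sizes $k_l$. A uniform random permutation $\pi$, independent of the signs, places atom $\pi(t)$ at position $t$. For $t\in I_l$, set $\chi_t=0$ if $I_l$ holds a neighbour of $\pi(t)$ that precedes it in the order, and $\chi_t=1$ otherwise. Define

$$y_l:=\sum_{t\in J_l}\chi_t\,\varepsilon_t\,x_{\pi(t)},\qquad l=1,\dots,r.\tag{4}$$

**Proposition 4** *Let Assumption A and Condition B hold, and fix $T\ge1$. Suppose that $|I_l|\le T(m/r)^{1/d}$ for all $l$, and that $\sum_lM(k_l)\le m$. Then*

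*(a) $\mathrm{Prob}(\chi_t=0\mid\pi(t)=j)=o(1)$ for every atom $j$ and every position $t$ in a block;*

*(b) $E\max_{i\ge1}\sum_lf_i(y_l)\le1+o(1)$;*

*(c) $\sum_lEg(y_l)\le(1+o(1))\,v_r$.*

*The error terms depend only on $p,T,m$ and $r$.*

The proof is in Appendix A.

## 3 The concave case

**Theorem 5** *Let $\kappa:=M^{-1}(m/r)$. For all $m\ge2$ and $1\le r\le m$,*

$$\rho_{\mathcal K}(m,r)\ge\frac{m-1}{r\kappa}.$$

*Under Condition B,*

$$\rho_{\mathcal K}(m,r)=(1+o(1))\,\frac m{r\kappa}.\tag{5}$$

*If also $r=o(m)$, then $\rho_{\mathcal K}(m,r)\sim\gamma^{2/p}(m/r)^{1-2/p}$.*

**Proof:**

*The lower bound.* Let $N=m-1$, and impose on $R^N$ the $m$ constraints

$$x_j^p\le1\quad(j=1,\dots,N),\qquad W(x):=E\Big(\sum_j\varepsilon_jx_j\Big)^p\le N.\tag{6}$$

All of them are sums of $p$-th powers. Take $g(x)=\sum_jx_j^p$. The coordinate vectors show that $v_m\ge N$.

Let $x\in[-1,1]^N$, and let $\xi_j\in\{0,1\}$ be independent with means $x_j^p$. The form $W$ has nonnegative coefficients and only even exponents. Moreover $x_j^s\ge x_j^p=E\xi_j^s$ for even $s$ with $2\le s\le p$. Therefore, by the convexity of $M$,

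$$W(x)\ge EW(\xi)=EM\Big(\sum_j\xi_j\Big)\ge M(g(x)).$$

Points $y_l$ that attain $v_r$ lie in $[-1,1]^N$. Hence $N\ge\sum_lM(g(y_l))\ge rM(v_r/r)$, which gives $v_r\le r\kappa$.

*The upper bound.* We have $1\le\kappa\le(m/r)^{1/d}$. Let $k=\lfloor\kappa\rfloor$. Take $I_l=J_l$, with $\lfloor r(\kappa-k)\rfloor$ blocks of size $k+1$ and the others of size $k$. Then

$$r\kappa-1\le\sum_lk_l\le\sum_lM(k_l)\le rM(\kappa)=m.$$

So the blocks fit, and Proposition 4 applies with $T=2$. The first inequality in (3) and Proposition 4(a) give

$$Eg(y_l)\ge\sum_{t\in J_l}E[\chi_t\,g(x_{\pi(t)})]\ge(1-o(1))\,k_l\,v_m/m .$$

By Proposition 4(c), $v_r\ge(1-o(1))\,r\kappa\,v_m/m$. The last assertion follows from $M(u)\sim\gamma u^d$. ♠

### 3.1 Example: convex quartics

Let $p=4$, so that $M(k)=3k^2-2k$. If $r/m\to\alpha\in(0,1]$, the guaranteed fraction $1/\rho_{\mathcal K}$ tends to the piecewise linear function of $\alpha$ with vertices

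$$\Big(\frac1{3k^2-2k},\ \frac1{3k-2}\Big),\qquad k=1,2,\dots$$

On $[1/8,1]$ this function is $(1+6\alpha)/7$. Thus $(5/12+o(1))m$ atoms are necessary and sufficient to guarantee half of the dual value. Under Condition B with $r=o(m)$, the loss is asymptotic to $\sqrt{3m/r}$.

## 4 The nonpositive case

If we only know that $g\ge0$, the first inequality in (3) may fail for $g$, and merging more atoms may lower the objective. We therefore mix several sizes $k_l$.

**Theorem 6** *Let Condition B hold and let $r=o(m)$. Then, with $C_p$ as in (1),*

$$\rho_+(m,r)=(1+o(1))\,C_p\,\gamma^{2/p}\,(m/r)^{1-2/p}.\tag{7}$$

Since $C_4=1$, concavity of a nonpositive quartic objective brings no asymptotic advantage in this range. In higher degree it can be replaced by membership of $g$ in $\mathcal K$, and this does bring one: $C_6=(256/27)^{1/3}\approx2.12$, and $C_p\sim p^2/\pi^2$ as $p\to\infty$.

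The constant comes from the following extremal problem. Its solution is a weighted Chebyshev polynomial of the kind introduced by Bernstein (see e.g. [1]). Call a probability measure $\nu$ on $[0,\infty)$ *admissible* if it has finite support and $\int u^d\,d\nu\le1$.

**Lemma 7** *Let $\mathcal Q$ be the set of polynomials of degree at most $d$ that vanish at $0$ and are nonnegative on $[0,\infty)$.*

*(a) If $\Psi\in\mathcal Q$ and $\int\Psi\,d\nu\le\beta$ for all admissible $\nu$, then $\Psi'(0)\le C_p\beta$.*

*(b) Some $\Psi_*\in\mathcal Q$ satisfies $\Psi_*'(0)=C_p$ and $\Psi_*(u)\le1-1/d+u^d/d$ for all $u\ge0$.*

Lemma 7 is proved in Appendix B, and Theorem 6 in Appendix C.

## 5 On the assumptions

We first show that the power of the logarithm in Condition B is the right one.

**Proposition 8** *There is $c>0$, depending only on $p$, such that for all large $m$ and all $1\le r\le m$,*

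$$\rho_{\mathcal K}(m,r)\ge c\,\frac{\ln m}{r^{2/p}}\,(m/r)^{1-2/p}.$$

*Consequently, both (5) and (7) fail if $r/(\ln m)^{p/2}$ stays below a sufficiently small constant.*

The proof is in Appendix D. Next, in degree six the class $\mathcal K$ cannot be replaced by all convex forms.

**Proposition 9** *Let $p=6$ and $r=o(m)$. There are problems with $g\in\mathcal K$ that satisfy Assumption A, except that one constraint is only convex, and for which*

$$v_m/v_r\ge(1-o(1))\,(15.08)^{1/3}(m/r)^{2/3}.$$

The corresponding constant in Theorem 5 is $15^{1/3}$. The proof is in Appendix E.

We have not determined the leading constants for general convex constraints of degree $p\ge6$, or for $r=O((\ln m)^{p/2})$. Nor have we determined the limit of $\rho_+$ when $r$ is proportional to $m$.

## References

[1] N.I. Achieser. *Theory of Approximation*, Ungar, New York, 1956.

[2] S. Barman. Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem, *SIAM J. Comput. 47*, pp. 960–981, 2018.

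[3] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps, *Discrete Comput. Geom. 13*, pp. 189–202, 1995.

[4] A. Barvinok. *A Course in Convexity*, American Mathematical Society, Providence, 2002.

[5] M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams, *Theoret. Comput. Sci. 312*, pp. 3–15, 2004.

[6] B. El Khadir. On sum of squares representation of convex forms and generalized Cauchy–Schwarz inequalities, *SIAM J. Appl. Algebra Geom. 4*, pp. 377–400, 2020.

[7] A.A. Ergür, J. Rebollo Bueno and P. Valettas. Approximate real symmetric tensor rank, arXiv:2207.12529, 2022.

[8] E.D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, *Math. USSR Sbornik 64*, pp. 85–96, 1989.

[9] T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes, *Ann. Probab. 33*, pp. 1060–1077, 2005.

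[10] J.B. Lasserre. Duality and randomization in nonlinear programming, *ANZIAM J. 42 (E)*, pp. E27–E68, 2001.

[11] A. Nemirovski, C. Roos and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center, *Math. Program. 86*, pp. 463–473, 1999.

[12] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, *Math. Oper. Res. 23*, pp. 339–358, 1998.

[13] A.M.-C. So, Y. Ye and J. Zhang. A unified theorem on SDP rank reduction, *Math. Oper. Res. 33*, pp. 910–920, 2008.

## A Proof of Proposition 4

Write $\|Z\|_Q=(E|Z|^Q)^{1/Q}$. We use two facts. First, since $Z^Q\le Q!\,e^Z$ for $Z\ge0$,

$$Z\ge0,\quad Ee^Z\le2\quad\Longrightarrow\quad\|Z\|_Q\le2Q\qquad(Q=1,2,\dots).\tag{8}$$

The second is Talagrand's inequality, in the form of [9, Theorem 1.1]. Let $\Phi$ be a seminorm on a finite-dimensional space, and let $X_t$ be independent symmetric random vectors with $\Phi(X_t)\le\tau$. Put $Z=\Phi(\sum X_t)$, and let $\sigma^2$ be the supremum of $\sum_tEu(X_t)^2$ over linear functionals $u$ with $|u|\le\Phi$. Then for $s>0$,

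$$\mathrm{Prob}(Z\ge EZ+s)\le\exp\Big(-\frac{s^2}{2\sigma^2+4\tau EZ+3\tau s}\Big).$$

Integration gives, with an absolute constant $C$,

$$\|Z\|_Q\le EZ+C\sqrt{Q(\sigma^2+\tau EZ)}+C\tau Q.\tag{9}$$

Put $L=T(m/r)^{1/d}$. As $d\ge2$, we have $L^2\le T^2m/r$.

**(a)** For each $i$, at most $\delta^{-p}$ atoms satisfy $f_i(x_j)>\delta^p$. The degrees in the neighbour graph therefore sum to at most $m\delta^{-2p}$. The $s$-th atom in the order has at most $\min\{s,m\delta^{-2p}/s\}\le\delta^{-p}\sqrt m$ earlier neighbours. Given its position, each of them falls in its block with probability at most $L/m$. So the probability in (a) is at most $T\delta^{-p}r^{-1/2}$, which tends to zero by Condition B.

**(b)** Let $\tau=(\ln m)^{-2}$. By Condition B we can choose integers $q$ with

$$q/\ln m\to\infty,\qquad q/r^{1/d}\to0,\qquad\delta q/\ln m\to0.$$

Put $Q=pq$. Then $\tau Q\to0$. Fix a constraint $f=f_i$. For $S\subset\{1,\dots,r\}$ define the seminorm

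$$\Phi_S(y)=\Big(\sum_{l\in S}f(y_l)\Big)^{1/p},$$

and omit $S$ when it is the whole set. The expected maximum of $m$ nonnegative variables is at most $m^{1/q}$ times their largest $L_q$ norm, and $m^{1/q}\to1$. It therefore suffices to show that $\|\Phi(y)\|_Q\le1+o(1)$.

Call atom $j$ *heavy* if $f(x_j)>\tau^p$, and *light* otherwise. There are $h\le(\ln m)^{2p}$ heavy atoms. Let $\alpha$ and $\beta$ be the sums of $f(x_j)$ over the heavy and the light atoms, so that $\alpha+\beta\le1$. Split (4) accordingly as $y=y^H+y^\Lambda$.

Let $B$ be the set of $l$ such that $J_l$ holds a heavy atom, discarded or not. Since $y^H$ vanishes outside $B$,

$$\Phi(y)^p\le\big(\Phi(y^H)+\Phi_B(y^\Lambda)\big)^p+\Phi(y^\Lambda)^p .$$

Taking $L_q$ norms,

$$\|\Phi(y)\|_Q^p\le\big(\|\Phi(y^H)\|_Q+\|\Phi_B(y^\Lambda)\|_Q\big)^p+\|\Phi(y^\Lambda)\|_Q^p.\tag{10}$$

(i) *The heavy atoms.* Let $Y$ be the number of heavy atoms placed in $\bigcup J_l$, and let $U=Y-|B|$. In each $J_l$, at most one surviving atom has $f(x_j)>\delta^p$. Separating the largest surviving heavy atom of each $J_l$ from the others gives

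$$\Phi(y^H)\le\alpha^{1/p}+\delta U.$$

Reveal the positions of the heavy atoms one at a time. Then $U$ counts those that fall in a set $J_l$ already holding a heavy atom. Each does so with conditional probability at most $hL/(m-h)$. For large $m$ and all integers $s\ge1$,

$$\mathrm{Prob}(U\ge s)\le\big(h^2L/(m-h)\big)^s\le m^{-s/3}.$$

Hence $Em^{U/4}\le2$ for large $m$, and (8) gives $\|U\|_Q\le8Q/\ln m$. Thus

$$\|\Phi(y^H)\|_Q\le\alpha^{1/p}+o(1).\tag{11}$$

Put $\mu=hrL/m$, which is $o(r)$. We have $E\binom Ys\le\mu^s/s!$, so $E2^Y\le e^\mu$. Applying (8) to $(Y\ln2-\mu)_+$ gives

$$\big\||B|\big\|_q\le\|Y\|_q\le(\mu+2q)/\ln2=o(r).\tag{12}$$

(ii) *The light atoms.* Condition on the positions of the heavy atoms. This fixes $B$. Let $S$ be either $B$ or the whole set. The $m'=m-h$ light atoms are arranged uniformly in the remaining positions.

Let $z$ be $y^\Lambda$ with every $\chi_t$ replaced by 1. Given $\pi$, the vector $y^\Lambda$ is the average of $z$ over the signs of the discarded atoms. By Jensen's inequality, $E\Phi_S(y^\Lambda)^Q\le E\Phi_S(z)^Q$.

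Let $z^*$ be defined like $z$, but with the light atoms drawn independently and uniformly. Expand $\Phi_S(z)^Q=(\sum_{l\in S}f(z_l))^q$. Each term is nonnegative and involves at most $qL$ positions. On those positions, the density of sampling without replacement with respect to independent sampling is at most

$$(1-qL/m')^{-qL}\le\exp(2q^2L^2/m')$$

for large $m$. Since $qL^2/m\le T^2q/r\to0$, taking $Q$-th roots gives

$$\|\Phi_S(z)\|_Q\le(1+o(1))\,\|\Phi_S(z^*)\|_Q .$$

We apply (9) to $z^*$, which is a sum of independent symmetric vectors of seminorm at most $\tau$. By the second inequality in (3),

$$E\Phi_S(z^*)^p\le\frac\beta{m'}\sum_{l\in S}M(k_l)\le2.$$

Let $u(y)=\sum_lu_l(y_l)$ satisfy $|u|\le\Phi_S$, and let $c_l$ be the norm of $u_l$ dual to $f^{1/p}$. Then $\sum c_l^{p/(p-1)}\le1$, so $\sum c_l^2\le1$. The mean of $f(x_j)^{2/p}$ over the light atoms is at most $(1/m')^{1/d}$. Consequently

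$$\sigma^2\le L\,(1/m')^{1/d}\le2Tr^{-1/d},$$

and $Q\sigma^2\to0$. We obtain, still conditionally and with a deterministic error term,

$$\|\Phi_S(y^\Lambda)\|_Q\le\Big(\frac\beta m\sum_{l\in S}M(k_l)\Big)^{1/p}+o(1).\tag{13}$$

(iii) *Conclusion.* When $S$ is the whole set, the right side of (13) is at most $\beta^{1/p}+o(1)$. When $S=B$, it is at most $(\gamma T^d|B|/r)^{1/p}+o(1)$, because $M(k_l)\le\gamma L^d$. Removing the conditioning and using (12), we get $\|\Phi_B(y^\Lambda)\|_Q=o(1)$. With (10) and (11),

$$\|\Phi(y)\|_Q^p\le\alpha+\beta+o(1)\le1+o(1).$$

**(c)** By (2) and homogeneity, every outcome satisfies $\sum_lg(y_l)\le v_r\max_{i\ge1}\sum_lf_i(y_l)$. Take expectations and use (b).

## B Proof of Lemma 7

(i) Let $\zeta_j=e^{\mathrm i(2j-1)\pi/p}$ for $j=1,\dots,d$, and let $H(t)=\prod_j(1+t\zeta_j)$. For real $t$,

$$|H(t)|^2=1+t^p,\qquad\overline{H(t)}=H(-t).$$

On $[0,\infty)$ the argument $\theta(t)$ of $H(t)$ increases from $0$ to $\sum_j(2j-1)\pi/p=d\pi/2$. Its derivative at the origin is

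$$\theta'(0)=\sum_j\sin\frac{(2j-1)\pi}p=\frac1{\sin(\pi/p)}.$$

Since $\mathrm{Im}\,H$ is odd, the function

$$\Theta(u):=\big(\mathrm{Im}\,H(\sqrt u)\big)^2=(1+u^d)\sin^2\theta(\sqrt u)$$

belongs to $\mathcal Q$, and $\Theta'(0)=1/\sin^2(\pi/p)$. This proves (b), with $\Psi_*(u)=a\,\Theta((b/a)^{1/d}u)$, $a=1-1/d$ and $b=1/d$.

(ii) Let $\Psi\in\mathcal Q$ satisfy $\Psi(u)\le1+u^d$ on $[0,\infty)$. We claim that $\Psi'(0)\le\Theta'(0)$. Suppose not, and put $\Delta(u)=(\Theta(u)-\Psi(u))/u$, a polynomial of degree at most $d-1$.

Define $0=u_0<\dots<u_{d-1}$ by $\theta(\sqrt{u_j})=j\pi/2$. Then $(-1)^j\Delta(u_j)\le0$, strictly for $j=0$. The coefficient of $u^{d-1}$ in $\Delta$ is

$$c=\sum_j\frac{\Delta(u_j)}{\prod_{k\ne j}(u_j-u_k)},$$

so $(-1)^{d-1}c<0$. On the other hand, the coefficient of $u^d$ is $\sin^2(d\pi/2)$ in $\Theta$, and lies in $[0,1]$ in $\Psi$. This gives $(-1)^{d-1}c\ge0$, a contradiction.

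(iii) Let $\Psi$ be as in (a). For $s\ge0$, let $G(s)$ be the supremum of $\int\Psi\,d\nu$ over finitely supported probability measures with $\int u^d\,d\nu\le s$. The function $G$ is finite, nonnegative, concave and nondecreasing. A supporting line at $s=1$ gives $a,b\ge0$ with $a+b\le\beta$ and

$$\Psi(u)\le G(u^d)\le a+bu^d.$$

If $a,b>0$, apply (ii) to $\Psi((a/b)^{1/d}u)/a$. Otherwise increase $a,b$ slightly and pass to the limit. In both cases

$$\Psi'(0)\le\frac{a^{1-1/d}b^{1/d}}{\sin^2(\pi/p)}\le C_p(a+b)\le C_p\beta,$$

by the weighted arithmetic-geometric mean inequality.

## C Proof of Theorem 6

In this appendix $\kappa:=(m/(\gamma r))^{1/d}$, which tends to infinity. We must show that $\rho_+\sim C_p\,m/(r\kappa)$.

(i) *The lower bound.* We use the constraints (6). Let $\Sigma_d(x)$ be the $d$-th elementary symmetric function of $x_1^2,\dots,x_N^2$. For $x\in[-1,1]^N$,

$$W(x)\ge\gamma\,d!\,\Sigma_d(x)\ge\gamma\,(|x|^2-d)_+^d.\tag{14}$$

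The first inequality keeps the monomials whose nonzero exponents all equal 2. The second follows by summing over $d$ distinct indices, one index at a time.

Put $\kappa_1=\kappa+d$. By (14) and Minkowski's inequality, every family that is feasible in (2) satisfies

$$\sum_l(|y_l|^2/\kappa_1)^d\le r.\tag{15}$$

Let $\varphi(u)=\Psi_*(u)/u$, and define

$$g(x)=\sum_{j:\,x_j\ne0}x_j^p\,\varphi(u_j),\qquad u_j=\frac{|x|^2}{\kappa_1x_j^2}.$$

As $\deg\varphi\le d-1$, each summand is a form of degree $p$ divisible by $x_j^2$. So $g$ is a nonnegative form. For nonzero $x\in[-1,1]^N$ we have $\sum_j1/u_j=\kappa_1$, and Lemma 7(b) gives

$$g(x)=\sum_j\frac{x_j^p\,\Psi_*(u_j)}{u_j}\le\kappa_1\Big[1-\frac1d+\frac1d\Big(\frac{|x|^2}{\kappa_1}\Big)^d\Big].$$

With (15), this yields $v_r\le r\kappa_1$. The coordinate vectors give $v_m\ge(m-1)\varphi(1/\kappa_1)$. Since $\varphi(0)=C_p$ and $\kappa_1\sim\kappa$, the lower bound follows.

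(ii) *The upper bound.* Suppose that, along a subsequence, there are problems with $g\ge0$ and $v_r\le\beta\,r\kappa\,v_m/m$, where $\beta$ is fixed. We show that $C_p\beta\ge1$.

Fix $T\ge1$, and let all blocks have size $L_0=\lceil T\kappa\rceil$. They fit for large $m$, because $r\kappa=o(m)$. Also $L_0\le2T(m/r)^{1/d}$. Let $\psi(k)$ be the value of $Eg(y_l)$ when $k_l=k$. The discarding rule depends only on which atoms are in $I_l$. Hence the vectors $\chi_tx_{\pi(t)}$, $t\in I_l$, are exchangeable, and their law depends neither on $l$ nor on the sizes $k_1,\dots,k_r$.

Expand $g(y_l)$ multilinearly and average over the signs. Only terms involving between 1 and $d$ distinct positions survive. By exchangeability there are constants $c_s$ with

$$\psi(k)=\sum_{s=1}^dc_s\binom ks,\qquad0\le k\le L_0.$$

So $\psi$ extends to a polynomial of degree at most $d$. It vanishes at 0 and is nonnegative at these integers. By Proposition 4(a), $\psi(1)=(1-o(1))v_m/m$. Put

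$$\Psi_m(u)=\frac{m\,\psi(\kappa u)}{\kappa\,v_m}.$$

Let $\nu=\sum_sw_s\delta_{u_s}$ be admissible and supported in $[0,T]$. Take $k_l=\lfloor\kappa u_s\rfloor$ in $\lfloor w_sr\rfloor$ of the blocks, for each $s$, and $k_l=0$ in the remaining ones. Then $\sum_lM(k_l)\le\gamma\kappa^dr=m$. Proposition 4(c) gives

$$\limsup_m\ \sum_sw_s\Psi_m\big(\lfloor\kappa u_s\rfloor/\kappa\big)\le\beta.$$

Apply this to Dirac measures at $d+1$ distinct points of $[0,1]$. By Lagrange interpolation, the coefficients of $\Psi_m$ are bounded, so a subsequence converges to a polynomial $\Psi^T$. It vanishes at 0, is nonnegative on $[0,T]$, and satisfies $\int\Psi^T\,d\nu\le\beta$ for all admissible $\nu$ on $[0,T]$. Moreover

$$(\Psi^T)'(0)=\lim\kappa\,\Psi_m(1/\kappa)=1.$$

Since $0\le\Psi^T\le\beta$ on $[0,1]$, the $\Psi^T$ converge along some sequence $T\to\infty$. The limit satisfies the hypotheses of Lemma 7(a) and has derivative 1 at the origin. Hence $C_p\beta\ge1$.

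## D Proof of Proposition 8

Let $N=\lfloor m/2\rfloor$, $n=\lceil N^{0.9}\rceil$ and $k=\lceil N^{0.8}\rceil$. Draw independently $w_1,\dots,w_N$ uniform in $\{\pm n^{-1/2}\}^n$, and $a_1,\dots,a_N$ standard Gaussian in $R^n$. The following four properties hold with probability tending to 1.

(i) *$|w_j'w_l|\le N^{-1/4}$ for all $j\ne l$.* This follows from Hoeffding's inequality and a union bound.

(ii) *$\sum_{j\in J}(w_j'y)^2\le64|y|^2$ for all $y$ and all sets $J$ of size $k$.* For unit vectors $y\in R^n$ and $c\in R^J$, Hoeffding's inequality gives $\mathrm{Prob}(|\sum_jc_jw_j'y|>4)\le2e^{-8n}$. The norm of a bilinear form is at most twice its maximum on $1/4$-nets of the two spheres. A union bound over at most $9^{n+k}N^k$ choices proves the claim.

If $J$ indexes the $k$ largest values of $|w_j'y|$, then (ii) gives $(w_j'y)^2\le64|y|^2/k$ outside $J$. So

$$\sum_{j\notin J}(w_j'y)^4\le64^2N^{-0.6}|y|^4,\qquad\sum_j(w_j'y)^4\le10^4|y|^4.\tag{16}$$

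(iii) *$\sum_j(a_i'w_j)^p\le2^p\gamma N$ for all $i$.* Given (16), the function $a\mapsto(\sum_j(a'w_j)^p)^{1/p}$ is 10-Lipschitz, and its Gaussian mean is at most $(\gamma N)^{1/p}$. By Gaussian concentration, each $i$ fails with probability at most $\exp(-N^{2/p}/200)$.

(iv) *$\max_i|a_i'y|\ge\frac14\sqrt{\ln N}\,|y|$ for all $y$.* Estimates of this kind go back to Gluskin [8]. For a fixed unit $y$, the maximum is below $\frac13\sqrt{\ln N}$ with probability at most $\exp(-N^{17/18-o(1)})$. Take a union bound over a $1/N$-net of the sphere, with at most $(3N)^n$ points. With probability tending to 1 all $|a_i|\le N$, and then passing to the whole sphere costs at most 1.

Fix vectors with these properties. Take $g(y)=\sum_j(w_j'y)^p$ and the constraints

$$(w_j'y)^p\le2,\qquad(a_j'y)^p\le2^p\gamma N,\qquad j=1,\dots,N,$$

repeating one of them if $m$ is odd. By (i) and (iii), the family $w_1,\dots,w_N$ is feasible, so $v_m\ge N$.

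By (iv), Assumption A holds, and every $y$ feasible for P has $|y|^2\le64(\gamma N)^{2/p}/\ln N$. For such $y$ and large $N$, (ii) and (16) give

$$g(y)\le2\sum_{j\in J}(w_j'y)^2+2\sum_{j\notin J}(w_j'y)^4\le129\,|y|^2.$$

Every point of a feasible family is feasible for P. Hence $v_r=O(rN^{2/p}/\ln N)$, which proves the proposition.

## E Proof of Proposition 9

Let $N=m-1$ and $\eta=1/100$. With $W$ as in (6) and $\Sigma_3$ as in Appendix C, put

$$f(x)=W(x)+90\eta\,\Sigma_3(x)+45\eta^2|x|^6 .$$

(i) We show that $f$ is convex. Take unit vectors $x$ and $h$, and let $\partial^2$ denote the second derivative at $x$ in the direction $h$. Put $X=\sum\varepsilon_jx_j$, $H=\sum\varepsilon_jh_j$ and $\alpha_{jk}=x_jh_k+x_kh_j$. Then

$$w:=E[X^2H^2]=(x'h)^2+\sum_{j<k}\alpha_{jk}^2 .$$

By the Cauchy–Schwarz inequality, $\partial^2W=30E[X^4H^2]\ge30w^2$.

For a triple $j<k<l$, put $a=h_jx_kx_l$, $b=x_jh_kx_l$ and $c=x_jx_kh_l$. Then

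$$\partial^2(x_jx_kx_l)^2=4(a+b+c)^2-2(a^2+b^2+c^2)\ge-2\big[(a+b)^2+(a+c)^2+(b+c)^2\big].$$

Here $a+b=\alpha_{jk}x_l$, and similarly for the other two sums. Summing over triples gives $\partial^2\Sigma_3\ge-2w$. Finally, $\partial^2|x|^6\ge6$. Therefore

$$\partial^2f\ge30w^2-180\eta w+270\eta^2=30(w-3\eta)^2\ge0 .$$

(ii) The form $f$ equals $1.0045$ at each coordinate vector. Take $g(x)=\sum_jx_j^6$ and the constraints $x_j^6\le1$ and $f(x)\le1.0045\,N$. Then $v_m\ge N$.

On $[-1,1]^N$ we have $g(x)\le|x|^2$, and (14) gives $f(x)\ge15.15\,(|x|^2-3)_+^3$. By Hölder's inequality,

$$v_r\le3r+r^{2/3}\,(1.0045\,N/15.15)^{1/3}.$$

Since $15.15/1.0045>15.08$ and $r=o(m)$, the result follows.
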